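# Segmenting high-dimensional regressions at the independent-data rate without weak dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiple changes in the coefficients of a high-dimensional linear regression whose regressors and errors are jointly stationary. Available guarantees require the serial dependence to be summable. We show that it need not decay at all. For every stationary Gaussian process with bounded covariance and a non-degenerate design, a frequency-domain procedure finds all $\mathfrak s$-sparse changes at the separation rate $\mathfrak s\log(p\vee n)$ of independent data. Exogeneity and ergodicity are not required. For linear processes with square-summable coefficients and innovations whose $L^\nu$-norms grow like $\nu^\gamma$, the rate is $\mathfrak s\log^{2\gamma+1}(p\vee n)$. Cho and Owens obtained $(\mathfrak s\log(p\vee n))^{4\gamma+3}$ under short memory. Under a stronger signal condition, a randomised second stage removes sparsity and dimension from the Gaussian localisation rate. These procedures search over sparse vectors. For Gaussian data we also give a near-linear-time procedure that attains the independent-data separation rate throughout the stationary long-memory range.

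## 1 Introduction

Regressions with many predictors are often fitted to long records, over which the coefficients may shift. Such records also tend to be persistent, and persistence produces slow fluctuations that resemble shifts. This paper asks how much serial dependence a segmentation method can tolerate before its accuracy deteriorates.

We observe $(Y_t,\mathbf x_t)\in\mathbb R\times\mathbb R^p$, $1\le t\le n$, with

$$
Y_t=\mathbf x_t^\top\boldsymbol\beta_j+\varepsilon_t\quad\text{for }\theta_j<t\le\theta_{j+1},\qquad 0=\theta_0<\theta_1<\dots<\theta_{q+1}=n. \tag{1}
$$

The number $q$ and the change points $\theta_1,\dots,\theta_q$ are unknown. Write

$$
\mathbf d_j=\boldsymbol\beta_j-\boldsymbol\beta_{j-1}\ne\mathbf 0,\qquad \delta_j=|\mathbf d_j|_2,\qquad \Delta_j=\min(\theta_j-\theta_{j-1},\theta_{j+1}-\theta_j),\qquad L=\log(p\vee n).
$$

The *separation rate* of a method is the lower bound it needs on $\delta_j^2\Delta_j$. Its *localisation rate* is the bound it gives on $\delta_j^2|\widehat\theta_j-\theta_j|$.

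Cho and Owens (2024) treat $\mathfrak s$-sparse coefficients when $(\mathbf x_t,\varepsilon_t)$ is a linear process whose filter decays like $\ell^{-\varsigma}$ with $\varsigma>2$. Both of their rates are $\mathfrak sL$ for Gaussian innovations and $(\mathfrak sL)^{4\gamma+3}$ for sub-Weibull ones. Cho, Kley and Li (2025) lower the latter to $\mathfrak sL^{4\gamma+3}$ under summable functional dependence. Xu et al. (2024) reach the localisation rate $O_P(1)$ under exponentially decaying dependence and a stronger signal. Cho and Li (2025, 2026) cover dense changes and heavy tails for independent data.

The results for dependent data all rest on sums such as $\sum_t\mathbf x_t\varepsilon_t$ fluctuating at the square-root rate. This is false once $\varsigma<3/4$ (Remark 1). In fixed dimension, regression under long memory has been studied by Robinson and Hidalgo (1997) and, with a structural break, by Lazarová (2005). We know of no corresponding guarantee for (1) in high dimensions.

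Our contributions are as follows.

1. **No weak dependence.** Theorem 1 and Corollary 3 give the rate $\mathfrak sL$ for all non-degenerate stationary Gaussian processes, including those with long memory or periodic components. The change points may be multiscale, and the regressors may be correlated with the errors.
2. **Sharper rates.** For sub-Weibull linear processes we obtain $\mathfrak sL^{2\gamma+1}$ with only square-summable coefficients. For Gaussian processes, the localisation rate is $O_P(1)$ once $\delta_j^2\Delta_j\gtrsim(\mathfrak sL)^2$.
3. **Near-linear time.** For Gaussian data, Theorem 4 attains the rate $\mathfrak sL$ in $O(np\log^2n)$ operations for every $\varsigma>1/2$.

Section 2 presents the general procedure and Section 3 the fast one. Appendix A compares the results with earlier work, and Appendix B contains the proofs.

**Notation.** We write $|\cdot|_r$ for vector norms, $|\cdot|_0$ for the number of non-zero entries and $\|\cdot\|_\nu$ for the $L^\nu$-norm of a random variable. We put $\bar\delta_j=\delta_j\wedge1$ and $\mathbf Z_t=(\mathbf x_t^\top,\varepsilon_t)^\top$, and assume $n\ge8$. Frequencies lie in $\mathbb R/\mathbb Z$, and $\langle\lambda\rangle$ is the distance from $\lambda$ to $\mathbb Z$. The spectral measure $\mu$ of a process $U$ satisfies $\mathsf{Cov}(U_t,U_0)=\int e^{2\pi\mathrm it\lambda}\mu(d\lambda)$. Positive constants $c,C,C_0,\dots$ depend only on the fixed constants in the assumptions and on the constant $R$ below.

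## 2 General methodology

### 2.1 SPECSEG

Strong dependence concentrates variance at a few frequencies, which then dominate any quadratic statistic. In a block of length $G$, however, a frequency carrying all the variance has amplitude of order $\sqrt G$. It moves the *average amplitude* over the $G$ frequencies by only $G^{-1/2}$. Our procedure, SPECSEG, is built on this average. Peaks in the spectrum have previously been treated as outliers by Schur and Peters (2024), for the purpose of removing confounding.

#### 2.1.1 Stage 1: Scanning dyadic windows

For $G\in\{2,4,8,\dots\}$ and $1\le m\le n/G$, define the *block* $B(G,m)=\{(m-1)G+1,\dots,mG\}$. There are at most $n$ blocks. Let $\phi(x)=\exp\{-1/(x(1-x))\}$ on $(0,1)$ and $\phi=0$ elsewhere. Take the taper $h_t\propto\phi(t/G)$, scaled so that $\sum_th_t^2=1$. For a series $y$ and $B=B(G,m)$, set

$$
F_{B,k}(y)=\sum_{t=1}^Gh_t\,y_{(m-1)G+t}\,e^{-2\pi\mathrm itk/G},\qquad N_B(y)=\frac1G\sum_{k=0}^{G-1}|F_{B,k}(y)|.
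$$

For $\mathbf b\in\mathbb R^p$, let

$$
S_B(\mathbf b)=\frac1{1+N_B(Y-\mathbf x^\top\mathbf b)} .
$$

A *window* $J$ of scale $G$ is the union of three consecutive blocks of length $G$. With $J^-$ and $J^+$ denoting its outer blocks, the detector is

$$
T(J)=\sup_{\mathbf b\in\mathbb R^p}\sqrt{\frac G{1+|\mathbf b|_0}}\;\big|S_{J^-}(\mathbf b)-S_{J^+}(\mathbf b)\big|. \tag{2}
$$

A window is *flagged* if $T(J)$ exceeds a threshold $D$. We go through the flagged windows in order of increasing scale and accept each one that is disjoint from those already accepted. This selection follows Baranowski, Chen and Fryzlewicz (2019) and Pilliat, Carpentier and Verzelen (2023). The midpoints of the accepted windows are the pre-estimators $\widetilde\theta_1<\dots<\widetilde\theta_{\widehat q}$.

#### 2.1.2 Stage 2: Randomised location refinement

To refine a location, we learn one vector $\mathbf b$ and then search with it. Without weak dependence, splitting the sample in time does not make $\mathbf b$ independent of the data being searched. We add noise to it instead, an idea taken from adaptive data analysis (Dwork et al., 2015).

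This stage takes a sparsity bound $\mathfrak s$ and a constant $R$. Put $\widetilde\theta_0=0$ and $\widetilde\theta_{\widehat q+1}=n$, and do the following for each $j$.

**Step 1: Direction.** Let $G$ be the largest power of two not exceeding $\frac14\min(\widetilde\theta_j-\widetilde\theta_{j-1},\widetilde\theta_{j+1}-\widetilde\theta_j)$. Let $B^\pm=B(G,\lceil\widetilde\theta_j/G\rceil\pm2)$. Among $\mathfrak s$-sparse vectors, choose $\widehat{\mathbf d}_j$ to minimise, to within $1/n$,

$$
Q_j(\mathbf d)=\sup_{|\mathbf b|_0\le2\mathfrak s}\big|S_{B^-}(\mathbf b)-S_{B^+}(\mathbf b+\mathbf d)\big|.
$$

Set $\widehat{\mathbf u}_j=\widehat{\mathbf d}_j/|\widehat{\mathbf d}_j|_2$.

**Step 2: Randomisation.** Draw $\mathbf g_j\sim\mathcal N_p(\mathbf 0,\mathbf I)$ independently of everything else, and set $\mathbf y_j=R\widehat{\mathbf u}_j+\mathbf g_j/\sqrt{\mathfrak sL}$. Let $\mathbf b_j=-\operatorname{soft}(\mathbf y_j)$, where $\operatorname{soft}$ is coordinatewise soft-thresholding at $3/\sqrt{\mathfrak s}$.

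**Step 3: Search.** Start from the $j$th accepted window. Given a window of scale $2G\ge4$, consider the six windows $J$ of scale $G$ whose middle block lies in it. Move to one that maximises $|S_{J^-}(\mathbf b_j)-S_{J^+}(\mathbf b_j)|$. On reaching scale 2, return the midpoint $\widehat\theta_j$.

If any step is undefined, set $\widehat\theta_j=\widetilde\theta_j$.

### 2.2 Consistency of SPECSEG

**Assumption 1.** The process $\{\mathbf Z_t\}$ is strictly stationary with mean zero, and the eigenvalues of $\mathsf{Cov}(\mathbf Z_t)$ are at most $\bar\omega$.

The next two assumptions are verified in Section 2.3.

**Assumption 2** (Deviation bound). There are $\rho=\rho_{n,p}\ge1$ and an event $\mathcal E$ with $\mathsf P(\mathcal E^c)\le(p\vee n)^{-1}$ such that, for every block $B$ of any length $G$, every unit vector $\mathbf a\in\mathbb R^{p+1}$ and every $z\ge1$,

$$
\mathsf P\Big(\mathcal E\cap\big\{|N_B(\mathbf a^\top\mathbf Z)-\mathsf EN_B(\mathbf a^\top\mathbf Z)|>\rho\sqrt{z/G}\big\}\Big)\le2e^{-z}.
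$$

**Assumption 3** (Non-degeneracy). For some $\omega>0$, we have $\mathsf EN_B(\mathbf v^\top\mathbf x)\ge\omega|\mathbf v|_2$ for all blocks $B$ and all $\mathbf v\in\mathbb R^p$.

Fix constants $C_\beta>0$ and $R\ge4\sqrt{\bar\omega}(C_\beta+8)/\omega$. Let $s_j$ be the smallest size of a set that contains $\operatorname{supp}(\mathbf d_j)$ and outside which $\boldsymbol\beta_j$ has $\ell_2$-norm at most $C_\beta$. If all $\boldsymbol\beta_j$ are $\mathfrak s$-sparse, then $s_j\le2\mathfrak s$ whatever their size. Under the next assumption, which Stage 1 does not need, $s_j=|\mathbf d_j|_0$ even for dense $\boldsymbol\beta_j$.

**Assumption 4.** $\max_j|\boldsymbol\beta_j|_2\le C_\beta$.

**Theorem 1.** Let Assumptions 1–3 hold. There are constants $C_0,C_1,C_2$ and an event $\mathcal M$ with $\mathsf P(\mathcal M)\ge1-3(p\vee n)^{-1}$ such that the following hold for any $D\ge C_0\rho\sqrt L$.

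(i) If $\bar\delta_j^2\Delta_j\ge C_1s_jD^2$ for all $j$, then on $\mathcal M$,

$$
\widehat q=q\qquad\text{and}\qquad\bar\delta_j^2|\widetilde\theta_j-\theta_j|\le C_2s_jD^2\quad\text{for all }j.
$$

(ii) Suppose that Assumption 4 holds, that $\mathfrak s\ge\max_j|\mathbf d_j|_0$, and that $\bar\delta_j^2\Delta_j\ge C_1\mathfrak sD^2$ for all $j$. Then $\widehat\theta_j$ also satisfies the bound in (i). Moreover, for all $j$ and $z\ge1$,

$$
\mathsf P\left(\mathcal M\cap\left\{\bar\delta_j^2|\widehat\theta_j-\theta_j|>C_2\rho^2\Big(z+\frac{\rho^2\mathfrak s^2L^2}{\bar\delta_j^2\Delta_j}\Big)\right\}\right)\le e^{-z}.
$$

The case $q=0$ is included. Stage 1 adapts to the sparsity, size and spacing of each change separately.

### 2.3 Verification of Assumptions 2 and 3

Let $f_{\mathbf v}$ be the density of the absolutely continuous part of the spectral measure of $\mathbf v^\top\mathbf x_t$.

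**Condition 1.** Assumption 1 holds and, for some $\kappa>0$,

$$
\int_0^1\sqrt{f_{\mathbf v}(\lambda)}\,d\lambda\ge\kappa\quad\text{for all unit vectors }\mathbf v\in\mathbb R^p. \tag{3}
$$

In addition, one of the following holds.

(a) $\mathbf Z_t=\sum_{\ell\in\mathbb Z}\mathbf D_\ell\boldsymbol\xi_{t-\ell}$ with square-summable matrices $\mathbf D_\ell$. The $\boldsymbol\xi_t\in\mathbb R^{p+1}$ are i.i.d. Their coordinates are independent, have mean zero and variance one, and satisfy $\|\xi_{it}\|_\nu\le C_\xi\nu^\gamma$ for all $\nu\ge1$, where $\gamma\ge0$.

(b) $\{\mathbf Z_t\}$ is Gaussian.

**Proposition 2.** Under Condition 1, Assumption 3 holds with $\omega=c\kappa$. Assumption 2 holds with $\rho=CL^\gamma$ in case (a) and with $\rho=C$ in case (b).

Requirement (3) places no restriction on the decay of correlations. By Kolmogorov's formula, the one-step linear prediction variance of $\mathbf v^\top\mathbf x_t$ is $\exp\int\log f_{\mathbf v}$. By Jensen's inequality, (3) holds whenever this variance is at least $\kappa^2$.

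Condition 1 also contains the linear processes of Cho and Owens (2024), with the innovation coordinates taken to be independent, as in their use of Burkholder's inequality. They have $\|\mathbf D_\ell\|\le\Xi(1+\ell)^{-\varsigma}$ in operator norm for $\ell\ge0$, with $\varsigma>2$. Hence $\sqrt{f_{\mathbf v}}\le2\Xi$, and

$$
\int\sqrt{f_{\mathbf v}}\ge\frac1{2\Xi}\int f_{\mathbf v}\ge\frac{\Lambda_{\min}(\mathsf{Cov}(\mathbf x_t))}{2\Xi}.
$$

**Corollary 3.** Let Condition 1 hold and take $D=C_0\rho\sqrt L$.

(i) In case (a), suppose $\bar\delta_j^2\Delta_j\ge Cs_jL^{2\gamma+1}$ for all $j$. Then, with probability at least $1-3(p\vee n)^{-1}$, we have $\widehat q=q$ and $\bar\delta_j^2|\widetilde\theta_j-\theta_j|\le C's_jL^{2\gamma+1}$ for all $j$.

(ii) In case (b), the same holds with $s_jL$ in place of $s_jL^{2\gamma+1}$.

(iii) In case (b), suppose that Assumption 4 holds, $\mathfrak s\ge\max_j|\mathbf d_j|_0$, and $\delta_j^2\Delta_j\ge C(\mathfrak sL)^2$ for all $j$. Then, as $n\to\infty$,

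$$
\delta_j^2|\widehat\theta_j-\theta_j|=O_P(1)\ \text{ for each }j,\qquad\max_j\delta_j^2|\widehat\theta_j-\theta_j|=O_P(\log(eq)).
$$

This follows from Theorem 1 and Proposition 2, with a union bound for the last claim.

**Remark 1** (A different statistic is needed). Let $p=1$, and let $X_t$ and $\varepsilon_t$ be independent copies of $\sum_{\ell\ge0}(1+\ell)^{-\varsigma}\xi_{t-\ell}$, with Gaussian innovations and $1/2<\varsigma<3/4$. Condition 1(b) holds with $\kappa=1$. The autocovariances up to lag $n$ are at least $cn^{1-2\varsigma}$, so

$$
\mathsf{Var}\Big(n^{-1/2}\sum_{t\le n}X_t\varepsilon_t\Big)\ge cn^{3-4\varsigma}.
$$

By hypercontractivity and the Paley–Zygmund inequality, this sum exceeds half its standard deviation in modulus with probability bounded below. The deviation assumption of Cho and Owens can therefore hold only with $\rho_{n,p}^2\gtrsim n^{3-4\varsigma}$. Their separation rate is then polynomial in $n$, while Corollary 3 gives $\log n$.

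**Remark 2** (An eigenvalue bound cannot replace (3)). Let $X_t\equiv X\sim\mathcal N(0,1)$, with independent standard normal errors. Compare $\beta\equiv0$ with a change from $0$ to $\delta$ at $n/2$, where $n\delta^2\ge1$. When $|X|\le(n\delta^2)^{-1/2}$, the Kullback–Leibler divergence given $X$ is at most $1/4$. So the two error probabilities of any test sum to at least $c(n\delta^2)^{-1/2}$, and the conclusion of Corollary 3(ii) fails.

## 3 Fast methodology

### 3.1 SPECSEG.F

The supremum in (2) requires a search over supports. To avoid it, let $\psi(w)=w/\sqrt{1+|w|^2}$ for $w\in\mathbb C$, and define

$$
\mathbf U_B=\frac1G\sum_{k=0}^{G-1}\operatorname{Re}\Big\{\overline{F_{B,k}(\mathbf x)}\;\psi\big(F_{B,k}(Y)\big)\Big\}\in\mathbb R^p,\qquad T^{\mathrm F}(J)=\sqrt G\,\big|\mathbf U_{J^-}-\mathbf U_{J^+}\big|_\infty .
$$

SPECSEG.F is Stage 1 run with $T^{\mathrm F}$ on the scales $G\ge3L$. It modifies the covariance scanning of Cho, Kley and Li (2025) by bounding the Fourier coefficients of the response. With the fast Fourier transform, it takes $O(np\log^2n)$ operations.

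### 3.2 Consistency of SPECSEG.F

**Assumption 5.** For some $\alpha\in(0,1]$ and $C_f>0$, each regressor $X_{it}$ has a spectral density $f_i$ with $\int f_i^{1+\alpha}\le C_f$.

This holds for a linear process with $\|\mathbf D_\ell\|\le\Xi(1+|\ell|)^{-\varsigma}$ and any $\varsigma>1/2$. Indeed, the part of the transfer function of $X_{it}$ with $2^l\le1+|\ell|<2^{l+1}$ has $L^2$-norm $O(2^{l(1/2-\varsigma)})$ and supremum norm $O(2^{l(1-\varsigma)})$. Its $L^r$-norm is thus $O(2^{l(1-1/r-\varsigma)})$, which is summable in $l$ for some $r=2+2\alpha>2$. The spectrum of the errors remains unrestricted.

Let $r_j=|\mathbf d_j|_1^2/\delta_j^2$, so that $1\le r_j\le|\mathbf d_j|_0$.

**Theorem 4.** Let Condition 1(b) and Assumptions 4 and 5 hold. There are constants $C_0,C_1,C_2$ with the following property. If $D\ge C_0\sqrt L$ and $\delta_j^2\Delta_j\ge C_1r_jD^2$ for all $j$, then with probability at least $1-(p\vee n)^{-1}$, SPECSEG.F returns

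$$
\widehat q=q\qquad\text{and}\qquad\delta_j^2|\widetilde\theta_j-\theta_j|\le C_2r_jD^2\quad\text{for all }j.
$$

## 4 Conclusions

For non-degenerate stationary Gaussian data, sparse changes can be detected at the independent-data rate however strong the dependence is. For sub-Weibull linear processes, our bounds lose a factor $L^{2\gamma}$.

Our results have three limitations. We prove a polynomial running time only in the Gaussian setting of Theorem 4. The $O_P(1)$ localisation rate needs a signal quadratic in $\mathfrak sL$. We also rely on strict stationarity of $\mathbf Z_t$, which holds for the linear processes of Cho and Owens but is not required by their high-level assumptions.

## Appendix A Comparison with existing methods

The table gives worst-case separation rates for bounded, $\mathfrak s$-sparse coefficients. In each row the localisation rate is the same as the separation rate, before our Stage 2.

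| Method | Dependence | Gaussian | Sub-Weibull linear process |
|---|---|---|---|
| Cho and Owens (2024) | $\varsigma>2$ | $\mathfrak sL$ | $(\mathfrak sL)^{4\gamma+3}$ |
| Cho, Kley and Li (2025) | summable | $\mathfrak sL$ | $\mathfrak sL^{4\gamma+3}$ |
| SPECSEG | no decay condition | $\mathfrak sL$ | $\mathfrak sL^{2\gamma+1}$ |
| SPECSEG.F | Assumption 5, e.g. $\varsigma>1/2$ | $\mathfrak sL$ | not covered |

Cho, Kley and Li measure a change by $|\mathsf{Cov}(\mathbf x_t)\mathbf d_j|_\infty$, which can be more favourable for particular changes and allows singular designs. Xu et al. (2024) obtain $O_P(1)$ localisation for fixed $q$, also under sub-Weibull tails. They need exponentially decaying dependence and a signal of larger order than $\mathfrak s^2L^3$. For Gaussian data, Corollary 3(iii) needs $\mathfrak s^2L^2$, no decay and no bound on $q$.

Independent Gaussian data satisfy Condition 1(b), so lower bounds for them apply here. Theorem 1 of Cho and Li (2025) implies that the separation rate $\mathfrak sL$ is optimal up to constants when $\log n\lesssim\log p$, $\mathfrak s\le p^{1/2-c}$ and $\mathfrak sL\le n^{1/2-c}$. The $O_P(1)$ localisation rate is also optimal. For standard Gaussian data, moving a change point by $h$ gives Kullback–Leibler divergence $h\delta_j^2/2$.

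## Appendix B Proofs

We use the following standard facts (Vershynin, 2018, Chapters 2 and 5).

- **(F1)** If $\Phi$ is 1-Lipschitz and $\boldsymbol\xi$ is standard Gaussian, then $\mathsf P(|\Phi(\boldsymbol\xi)-\mathsf E\Phi(\boldsymbol\xi)|>C\sqrt z)\le2e^{-z}$. By Talagrand's inequality, the same holds if $\Phi$ is also convex and $\boldsymbol\xi$ has independent coordinates in $[-1,1]$.
- **(F2)** Let $\nu\ge2$, and let $\eta_k$ be at most $G$ independent variables. Then $\|\sum_k(\eta_k-\mathsf E\eta_k)\|_\nu$ is at most $C(\nu\sum_k\|\eta_k\|_{\psi_2}^2)^{1/2}$, and at most $C(\sqrt{G\nu}+\nu)\max_k\|\eta_k\|_{\psi_1}$. Here $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ are the sub-Gaussian and sub-exponential norms.

### B.1 Proof of Theorem 1

#### B.1.1 Supporting lemmas

The map $N_B$ is a seminorm. By Parseval's identity, for $B=B(G,m)$,

$$
N_B(y)^2\le\frac1G\sum_k|F_{B,k}(y)|^2=\sum_{t=1}^Gh_t^2\,y_{(m-1)G+t}^2. \tag{B.1}
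$$

In particular, $\mathsf EN_B(\mathbf a^\top\mathbf Z)\le\sqrt{\bar\omega}|\mathbf a|_2$. Define

$$
M_G(\mathbf v)=\mathsf EN_B(\varepsilon+\mathbf x^\top\mathbf v),\qquad S_G^*(\mathbf v)=\frac1{1+M_G(\mathbf v)}.
$$

By stationarity, these depend on $B$ only through $G$. The function $M_G$ is convex, and Assumption 3 and the triangle inequality give

$$
\omega|\mathbf v|_2-\sqrt{\bar\omega}\le M_G(\mathbf v)\le\sqrt{\bar\omega}\,(1+|\mathbf v|_2). \tag{B.2}
$$

Call a block *pure* if it lies in one segment $(\theta_j,\theta_{j+1}]$, and then write $\boldsymbol\beta_B=\boldsymbol\beta_j$. On such a block, $Y_t-\mathbf x_t^\top\mathbf b=\mathbf a^\top\mathbf Z_t$ with $\mathbf a=((\boldsymbol\beta_B-\mathbf b)^\top,1)^\top$. For $N,M\ge0$ we have $|(1+N)^{-1}-(1+M)^{-1}|\le|N-M|/(1+M)$. The lower bound in (B.2) therefore yields

$$
|S_B(\mathbf b)-S_G^*(\boldsymbol\beta_B-\mathbf b)|\le\frac C{|\mathbf a|_2}\,\big|N_B(\mathbf a^\top\mathbf Z)-\mathsf EN_B(\mathbf a^\top\mathbf Z)\big|. \tag{B.3}
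$$

**Lemma B.1.** There are $C_*\ge1$ and an event $\mathcal M_0\subset\mathcal E$ of probability at least $1-2(p\vee n)^{-1}$ on which, for all pure blocks $B$ and all $\mathbf b\in\mathbb R^p$,

$$
|S_B(\mathbf b)-S_G^*(\boldsymbol\beta_B-\mathbf b)|\le C_*\rho\sqrt{(1+|\mathbf b|_0)L/G}.
$$

*Proof.* Fix a pure block $B$ and a support $\mathcal S$ of size $k\ge0$. The vectors $\mathbf a$ arising from $\mathbf b$ supported on $\mathcal S$ lie in a subspace of dimension $k+1$. Its unit sphere has a $1/n$-net with at most $(3n)^{k+1}$ points.

Apply Assumption 2 to these points with $z=C(k+1)L$. There are at most $n$ blocks and at most $p^k$ supports of size $k$. For large $C$, the failure probabilities sum over all $k$ to at most $(p\vee n)^{-1}$. Let $\mathcal M_0$ be the part of $\mathcal E$ on which no failure occurs.

Put $\eta=\rho\sqrt{z/G}$. If $\eta\ge1$, the claim is trivial. Otherwise, the seminorm $\mathbf a\mapsto N_B(\mathbf a^\top\mathbf Z)$ is at most $\sqrt{\bar\omega}+1$ on the net, and hence at most $2(\sqrt{\bar\omega}+1)$ on the sphere. On the sphere it therefore differs from its mean by at most $\eta+C/n\le C'\eta$. Now use (B.3). ∎

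**Lemma B.2.** There is $c_*\in(0,1]$ such that, for all $G$, all unit vectors $\mathbf u$, all $|\mathbf e|_2\le C_\beta+7$ and all $\delta>0$,

$$
S_G^*(\mathbf e+R\mathbf u)-S_G^*(\mathbf e+R\mathbf u+\delta\mathbf u)\ge c_*(\delta\wedge1).
$$

*Proof.* Let $g(t)=M_G(\mathbf e+t\mathbf u)$. By (B.2) and the choice of $R$, we have $g(0)\le\omega R/4$. By Assumption 3, $g(R)\ge\omega R-g(0)$. The chord of $g$ over $[0,R]$ thus has slope at least $\omega/2$. Convexity gives $g(R+\delta)\ge g(R)+\omega\delta/2$. Since $g(R)\le C$, the claim follows. ∎

**Lemma B.3.** Suppose that every flagged window contains a change point. Suppose also that, for each $j$, there is a scale $G_j\le\Delta_j/30$ at which the window whose middle block contains $\theta_j$ is flagged. Then $\widehat q=q$, and the $j$th accepted window from the left contains $\theta_j$ and has scale at most $G_j$.

*Proof.* The stated window is either accepted or meets an accepted window of scale at most $G_j$. In both cases, some accepted window of scale at most $G_j$ lies within distance $5G_j<\Delta_j$ of $\theta_j$. It contains a change point, which can only be $\theta_j$. This gives $q$ distinct accepted windows. Any further accepted window would be disjoint from them and so contain no change point, which is impossible. ∎

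#### B.1.2 Proof of Theorem 1 (i)

Work on $\mathcal M_0$ and take $C_0=2C_*$. A window with no change point lies in one segment, so Lemma B.1 gives $T(J)\le D$.

Let $\mathbf u_j=\mathbf d_j/\delta_j$, and let $\mathcal S$ be a set attaining $s_j$. Let $\mathbf b$ agree with $\boldsymbol\beta_{j-1}-R\mathbf u_j$ on $\mathcal S$ and vanish elsewhere. Then $|\mathbf b|_0\le s_j$, and $\boldsymbol\beta_{j-1}-\mathbf b=\mathbf e+R\mathbf u_j$ with $|\mathbf e|_2\le C_\beta$.

Let $G_j$ be the smallest power of two exceeding $8s_jD^2/(c_*\bar\delta_j)^2$. For large $C_1$ we have $G_j\le\Delta_j/30$. Consider the window $J$ of scale $G_j$ whose middle block contains $\theta_j$. Its outer blocks are pure, with coefficients $\boldsymbol\beta_{j-1}$ and $\boldsymbol\beta_j$. Lemmas B.1 and B.2 give

$$
T(J)\ge c_*\bar\delta_j\sqrt{G_j/(2s_j)}-D>D.
$$

By Lemma B.3, $\widehat q=q$ and $|\widetilde\theta_j-\theta_j|\le3G_j/2$.

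Finally, draw $\mathbf g_1,\dots,\mathbf g_n$ in advance and set $\mathcal M=\mathcal M_0\cap\{\max_j|\mathbf g_j|_\infty\le3\sqrt L\}$. The second event fails with probability at most $2npe^{-9L/2}\le(p\vee n)^{-1}$. ∎

#### B.1.3 Proof of Theorem 1 (ii)

*The direction.* On $\mathcal M_0$, part (i) gives $|\widetilde\theta_i-\theta_i|\le\Delta_i/20$ for all $i$. Each estimated spacing is therefore within 10% of the true one, and the length $G$ in Step 1 satisfies $0.11\Delta_j\le G\le0.275\Delta_j$. It follows that $B^-$ and $B^+$ are pure, with coefficients $\boldsymbol\beta_{j-1}$ and $\boldsymbol\beta_j$.

Put $\eta=C_*\rho\sqrt{4\mathfrak sL/G}$. Lemma B.1 gives $Q_j(\mathbf d_j)\le2\eta$. For an $\mathfrak s$-sparse $\mathbf d\ne\mathbf d_j$, let $\mathbf u=(\mathbf d_j-\mathbf d)/|\mathbf d_j-\mathbf d|_2$ and $\mathbf b=-R\mathbf u$. Lemmas B.1 and B.2, with $\mathbf e=\boldsymbol\beta_{j-1}$, give

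$$
Q_j(\mathbf d)\ge c_*(|\mathbf d-\mathbf d_j|_2\wedge1)-2\eta .
$$

Hence $|\widehat{\mathbf d}_j-\mathbf d_j|_2\wedge1\le5\eta/c_*$. For large $C_1$ the right side is below $\bar\delta_j/2$, so $|\widehat{\mathbf u}_j-\mathbf u_j|_2\le10\eta/(c_*\delta_j)$. Thus, on $\mathcal M_0$,

$$
R^2|\widehat{\mathbf u}_j-\mathbf u_j|_2^2\le\frac{C\rho^2\mathfrak sL}{\bar\delta_j^2\Delta_j}\le1. \tag{B.4}
$$

*The vector $\mathbf b_j$.* Let $\mathbf y_j^\circ=R\mathbf u_j+\mathbf g_j/\sqrt{\mathfrak sL}$. On $\mathcal M$, the vector $\operatorname{soft}(\mathbf y_j^\circ)-R\mathbf u_j$ vanishes outside $\operatorname{supp}(\mathbf u_j)$, and its entries are at most $6/\sqrt{\mathfrak s}$ in modulus. Soft-thresholding is 1-Lipschitz, so (B.4) gives $|\mathbf b_j+R\mathbf u_j|_2\le7$. By Lemma B.2,

$$
S_G^*(\boldsymbol\beta_{j-1}-\mathbf b_j)-S_G^*(\boldsymbol\beta_j-\mathbf b_j)\ge c_*\bar\delta_j\quad\text{at every scale }G. \tag{B.5}
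$$

*The search.* Candidates of scale $G$ extend at most $G$ beyond the preceding window. Consequently, once a selected window of scale $G$ contains $\theta_j$, all later candidates lie within $4G$ of $\theta_j$. Applied to the initial window, this shows that $|\widehat\theta_j-\theta_j|\le4G_j$, which is the first claim. It also shows that all candidates lie in $(\theta_{j-1},\theta_{j+1})$.

Fix $G_0\ge1$. For $\mathbf b\in\mathbb R^p$, let $\mathcal F(\mathbf b)$ be the event that, for some $G\ge G_0$, a pure block $B\subset(\theta_j-7G,\theta_j+7G)$ of length $G$ satisfies

$$
|S_B(\mathbf b)-S_G^*(\boldsymbol\beta_B-\mathbf b)|\ge c_*\bar\delta_j/4.
$$

There are at most 14 such blocks per scale. By (B.3) and Assumption 2,

$$
\sup_{\mathbf b}\mathsf P(\mathcal E\cap\mathcal F(\mathbf b))\le56\exp(-cG_0\bar\delta_j^2/\rho^2), \tag{B.6}
$$

provided that $cG_0\bar\delta_j^2/\rho^2\ge1$.

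Work on $\mathcal M\setminus\mathcal F(\mathbf b_j)$, and suppose that the current window has scale $2G\ge2G_0$ and contains $\theta_j$. By (B.5), the candidate whose middle block contains $\theta_j$ has contrast above $c_*\bar\delta_j/2$. Every candidate not containing $\theta_j$ has contrast below this value. So the next window contains $\theta_j$. By induction, some selected window of scale at most $2G_0$ contains $\theta_j$, and $|\widehat\theta_j-\theta_j|\le8G_0$.

*Removing the dependence of $\mathbf b_j$ on the data.* Let $\mathsf P_{\mathbf g}$ denote probability over $\mathbf g_j$ alone. Under it, $\mathbf y_j$ and $\mathbf y_j^\circ$ are Gaussian with covariance $(\mathfrak sL)^{-1}\mathbf I$. Their likelihood ratio has second moment $\exp(\mathfrak sLR^2|\widehat{\mathbf u}_j-\mathbf u_j|_2^2)$. Put $\chi_j=\rho^2\mathfrak s^2L^2/(\bar\delta_j^2\Delta_j)$ and $\mathbf b_j^\circ=-\operatorname{soft}(\mathbf y_j^\circ)$. By (B.4) and the Cauchy–Schwarz inequality, on $\mathcal M_0$,

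$$
\mathsf P_{\mathbf g}(\mathcal F(\mathbf b_j))\le e^{C\chi_j}\,\mathsf P_{\mathbf g}(\mathcal F(\mathbf b_j^\circ))^{1/2}.
$$

The vector $\mathbf b_j^\circ$ is a function of $\mathbf g_j$ only. Taking expectations and using Jensen's inequality and (B.6),

$$
\mathsf P(\mathcal M_0\cap\mathcal F(\mathbf b_j))\le8\exp\big(C\chi_j-cG_0\bar\delta_j^2/(2\rho^2)\big).
$$

This is at most $e^{-z}$ for $G_0=C'\rho^2(z+\chi_j)/\bar\delta_j^2$ with $C'$ large. ∎

### B.2 Proof of Proposition 2

#### B.2.1 Supporting lemmas

By stationarity we may take $B=B(G,1)$, and we write $F_k=F_{B,k}$. Let $H_k(\lambda)=\sum_th_te^{2\pi\mathrm it(\lambda-k/G)}$.

**Lemma B.4.** We have $\max_th_t\le C/\sqrt G$, $\int|H_k|^2=1$, and $G^{-1}\sum_k|H_k(\lambda)|^2=1$ for all $\lambda$. For every integer $A\ge0$,

$$
|H_k(\lambda)|\le C_A\sqrt G\,\big(1+G\langle\lambda-k/G\rangle\big)^{-A}. \tag{B.7}
$$

*Proof.* The first claim holds because $\sum_t\phi(t/G)^2\ge cG$. The next two are Parseval's identities. Since $\phi$ is smooth on $\mathbb R$ with compact support, the $A$th differences of $(h_t)_{t\in\mathbb Z}$ have $\ell_1$-norm at most $C_AG^{1/2-A}$. Sum by parts $A$ times and use $|1-e^{2\pi\mathrm ix}|\ge4\langle x\rangle$. Together with $|H_k|\le\sqrt G$, this gives (B.7). ∎

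The next lemma is the reason no dependence condition is needed.

**Lemma B.5.** For any centred stationary process $U$ and any $w_k\in\mathbb C$ with $|w_k|\le1$,

$$
\mathsf E\Big|\frac1G\sum_kw_kF_k(U)\Big|^2\le\frac CG\,\mathsf{Var}(U_0).
$$

*Proof.* The left side equals $\int|G^{-1}\sum_kw_kH_k|^2d\mu$, where the spectral measure $\mu$ has total mass $\mathsf{Var}(U_0)$. By (B.7) with $A=2$, we have $\sum_k|H_k(\lambda)|\le C\sqrt G$ for all $\lambda$. ∎

#### B.2.2 Verification of Assumption 2

For a unit vector $\mathbf a$,

$$
N_B(\mathbf a^\top\mathbf Z)=\sup_{\max_k|w_k|\le1}\operatorname{Re}\frac1G\sum_kw_kF_k(\mathbf a^\top\mathbf Z).
$$

When the block is a linear function of uncorrelated unit-variance variables, each term in the supremum is a linear form in them. By Lemma B.5, its coefficient vector has $\ell_2$-norm at most $C/\sqrt G$. So $N_B(\mathbf a^\top\mathbf Z)$ is a convex, $C/\sqrt G$-Lipschitz function of these variables. In case (b), (F1) completes the proof, with $\mathcal E$ the whole sample space.

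In case (a), put $\nu=CL$ and $\tau=eC_\xi\nu^\gamma$. Markov's inequality gives $\mathsf P(|\xi_{it}|>\tau)\le e^{-\nu}$. Let $\xi'_{it}$ be $\xi_{it}\mathbb I_{\{|\xi_{it}|\le\tau\}}$ minus its mean, and let $\xi''_{it}=\xi_{it}-\xi'_{it}$. Split $\mathbf Z=\mathbf Z'+\mathbf Z''$ accordingly. The $\xi''_{it}$ are independent and centred, with variance at most $\|\xi_{it}\|_4^2e^{-\nu/2}$. Therefore

$$
\mathsf E\sum_{t=1}^n|\mathbf Z_t''|_2^2\le Cnpe^{-\nu/2}\le(p\vee n)^{-1}.
$$

Take $\mathcal E=\{\sum_{t=1}^n|\mathbf Z''_t|_2^2\le1\}$. By (B.1) and Lemma B.4, $N_B(\mathbf a^\top\mathbf Z'')$ is at most $C/\sqrt G$, both on $\mathcal E$ and in expectation.

Since $|\xi'_{it}|\le2\tau$, (F1) gives

$$
\mathsf P\big(|N_B(\mathbf a^\top\mathbf Z')-\mathsf EN_B(\mathbf a^\top\mathbf Z')|>C\tau\sqrt{z/G}\big)\le2e^{-z}.
$$

Here (F1) is applied with all but finitely many innovations set to zero, and the bound passes to the $L^2$-limit. The triangle inequality for $N_B$ now gives Assumption 2 with $\rho=CL^\gamma$. ∎

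#### B.2.3 Verification of Assumption 3

Let $\mathbf v$ be a unit vector, $V_k=F_k(\mathbf v^\top\mathbf x)$ and $\sigma_k^2=\mathsf E|V_k|^2$. In both cases, $V_k$ is a linear form in independent centred variables of bounded kurtosis. Hence $\mathsf E|V_k|^4\le C\sigma_k^4$, and Hölder's inequality gives $\mathsf E|V_k|\ge c\sigma_k$.

Since $|H_k|^2$ is a probability density, Jensen's inequality gives

$$
\sigma_k\ge\Big(\int|H_k|^2f_{\mathbf v}\Big)^{1/2}\ge\int|H_k|^2\sqrt{f_{\mathbf v}}.
$$

Averaging over $k$ and using Lemma B.4, we obtain $\mathsf EN_B(\mathbf v^\top\mathbf x)\ge c\int\sqrt{f_{\mathbf v}}\ge c\kappa$. ∎

### B.3 Proof of Theorem 4

#### B.3.1 Supporting lemmas

**Lemma B.6.** Let $(X_t,W_t)$ be a centred stationary Gaussian process with $\mathsf{Var}(W_0)\le C$. Suppose $X$ has a spectral density $f$ with $\int f^{1+\alpha}\le C_f$. Put $\zeta_k=\operatorname{Re}\{\overline{F_k(X)}\psi(F_k(W))\}$. Then, for $2\le\nu\le G$,

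$$
\Big\|\sum_k(\zeta_k-\mathsf E\zeta_k)\Big\|_\nu\le C\sqrt{G\nu}.
$$

*Proof.* The spectral representation gives $F_k(X)=\int H_k\,d\mathcal Z_X$ and $F_k(W)=\int H_k\,d\mathcal Z_W$. For $l\ge0$, let $X_k^{(l)}$ and $W_k^{(l)}$ be these integrals restricted to

$$
I_{k,l}=\{\lambda:\langle\lambda-k/G\rangle\le2^l/G\},
$$

and form $\zeta_k^{(l)}$ from them. Then $\zeta_k^{(l)}=\zeta_k$ once $2^l\ge G/2$.

*Independence.* Spectral integrals over sets $I$ and $I'$ with $I'\cap(I\cup-I)=\emptyset$ have zero covariance and zero pseudo-covariance. Being jointly Gaussian, they are independent. Classify the indices $k$ by whether $k\le G/2$ and by their residue modulo $2^{l+1}+1$. This gives at most $6\cdot2^l$ classes. Within a class, any two sets $I_{k,l}$ satisfy the disjointness above. The families of integrals over subsets of $I_{k,l}$ are thus mutually independent as $k$ ranges over a class.

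*Variances.* Put $\sigma_k^2=\int|H_k|^2f$, which bounds $\mathsf E|X_k^{(l)}|^2$ for every $l$. Lemma B.4 and Jensen's inequality give $\sum_k\sigma_k^2\le CG$ and $\sum_k\sigma_k^{2+2\alpha}\le C_fG$. For $l\ge1$, let

$$
\tau_{k,l}^2=\mathsf E|X_k^{(l)}-X_k^{(l-1)}|^2+\mathsf E|W_k^{(l)}-W_k^{(l-1)}|^2.
$$

By (B.7), for every $A$ and $\lambda$, the sum of $|H_k(\lambda)|^2$ over those $k$ with $\lambda\notin I_{k,l-1}$ is at most $C_AG4^{-Al}$. Integrating against the two spectral measures gives $\sum_k\tau_{k,l}^2\le C_AG4^{-Al}$.

*Level zero.* We have $|\zeta_k^{(0)}|\le|X_k^{(0)}|$. Applying (F2) in each class, the centred sum of the $\zeta_k^{(0)}$ has $L^\nu$-norm at most $C\sqrt{G\nu}$.

*Level $l\ge1$.* Set $K=4^{l/\alpha}$ and $A=\lceil6/\alpha\rceil+2$. The map $\psi$ is 1-Lipschitz and bounded by one. For $x,y\ge0$ we have $x(2\wedge y)\le K^3y+2K^{-3}x^2$, as is seen by treating $x\le K^3$ and $x>K^3$ separately. Hence $|\zeta_k^{(l)}-\zeta_k^{(l-1)}|\le P_k+P_k'$, where

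$$
\begin{aligned}
P_k&=|X_k^{(l)}-X_k^{(l-1)}|+K^3|W_k^{(l)}-W_k^{(l-1)}|+2|X_k^{(l-1)}|\,\mathbb I_{\{\sigma_k>K\}},\\
P_k'&=2K^{-3}|X_k^{(l-1)}|^2\,\mathbb I_{\{\sigma_k\le K\}}.
\end{aligned}
$$

The variance bounds give

$$
\sum_k\|P_k\|_{\psi_2}^2\le CG\big(K^64^{-Al}+K^{-2\alpha}\big)\le CG\,16^{-l},\qquad\|P_k'\|_{\psi_1}\le\frac CK\le C4^{-l}.
$$

Split each increment into two parts in the proportion $P_k:P_k'$. The parts are bounded in modulus by $P_k$ and $P_k'$, and each is independent across $k$ within a class. By (F2) and $\nu\le G$, the centred increments in one class have a sum of $L^\nu$-norm at most $C4^{-l}\sqrt{G\nu}$. Adding over classes gives $C2^{-l}\sqrt{G\nu}$, which is summable in $l$. ∎

Let $\mathbf U_G^*(\boldsymbol\beta)$ be the mean of $\mathbf U_B$ for a pure block of length $G$ with coefficient $\boldsymbol\beta$.

**Lemma B.7.** Under Assumptions 1, 3 and 4, $|\mathbf U_G^*(\boldsymbol\beta_j)-\mathbf U_G^*(\boldsymbol\beta_{j-1})|_\infty\ge c\delta_j/\sqrt{r_j}$ for all $G$.

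*Proof.* On $\mathbb C=\mathbb R^2$, the map $\psi$ is the gradient of $\sqrt{1+|w|^2}$. The Hessian of this function has eigenvalues at least $(1+|w|)^{-3}$. Therefore

$$
\operatorname{Re}\{\bar v\,(\psi(w+v)-\psi(w))\}\ge|v|^2(1+|w|+|v|)^{-3}.
$$

Let $V_k=F_k(\mathbf x^\top\mathbf d_j)/\delta_j$ and $\Gamma_k=1+|F_k(\varepsilon+\mathbf x^\top\boldsymbol\beta_{j-1})|+\delta_j|V_k|$. Write $\bar{\mathsf E}$ for expectation combined with averaging over $k$. Then

$$
\mathbf d_j^\top\big(\mathbf U_G^*(\boldsymbol\beta_j)-\mathbf U_G^*(\boldsymbol\beta_{j-1})\big)\ge\delta_j^2\,\bar{\mathsf E}\big(|V|^2\Gamma^{-3}\big).
$$

Assumption 3 gives $\bar{\mathsf E}|V|\ge\omega$. By (B.1) and Assumption 4, $\bar{\mathsf E}|V|^2$ and $\bar{\mathsf E}\Gamma^2$ are bounded. For a large constant $K$ we thus have $\bar{\mathsf E}(|V|\mathbb I_{\{\Gamma>K\}})\le\bar{\mathsf E}(|V|\Gamma)/K\le\omega/2$. It follows that $\bar{\mathsf E}(|V|^2\mathbb I_{\{\Gamma\le K\}})\ge\omega^2/4$.

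The last display is therefore at least $\delta_j^2\omega^2/(4K^3)$. Dividing by $|\mathbf d_j|_1=\delta_j\sqrt{r_j}$ completes the proof. ∎

#### B.3.2 Proof of Theorem 4

Apply Lemma B.6 with $\nu=3L$, $X_t=X_{it}$ and $W_t=\varepsilon_t+\mathbf x_t^\top\boldsymbol\beta_B$. Use Markov's inequality and a union bound over the at most $np$ pairs of a block and a coordinate. With probability at least $1-npe^{-3L}\ge1-(p\vee n)^{-1}$, every pure block of length $G\ge3L$ satisfies

$$
\sqrt G\,|\mathbf U_B-\mathbf U_G^*(\boldsymbol\beta_B)|_\infty\le C\sqrt L\le D/2,
$$

where the last inequality holds for large $C_0$. On this event, every flagged window contains a change point.

Let $G_j$ be the smallest power of two exceeding $C'r_jD^2/\delta_j^2$, with $C'$ large. Since $\delta_j\le2C_\beta$, we have $G_j\ge3L$. For large $C_1$ we also have $G_j\le\Delta_j/30$. By Lemma B.7, the window $J$ of scale $G_j$ whose middle block contains $\theta_j$ satisfies

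$$
T^{\mathrm F}(J)\ge c\delta_j\sqrt{G_j/r_j}-D>D.
$$

Lemma B.3 gives $\widehat q=q$ and $|\widetilde\theta_j-\theta_j|\le3G_j/2$. ∎
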